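# The Sign of the Generalization Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forouzesh and Thiran measure overfitting by the *generalization penalty*, the extra loss that a batch suffers when the model is trained on another batch, and they bound it from above using gradient disparity. We ask whether this penalty must be positive, and whether gradient descent can do better on test data than on its own training data. For smooth convex losses it can, and we determine by how much. For every distribution, dimension and number of steps, gradient descent with a small learning rate lowers the expected training loss by at least $1-e^{-\pi}\approx0.957$ times the amount by which it lowers the expected test loss. This constant is optimal for every sample size. For gradient flow on two batches, the penalty is nonnegative on time average, and also whenever the two updates are at least $60^\circ$ apart. Below this threshold we give its sharp lower bound in terms of their disparity. For mini-batch training, our main inequality holds up to a gradient disparity term.

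## 1 Introduction

Early stopping is motivated by the belief that training favors the data it is run on, so that the test curve lies above the training curve. For empirical risk minimizers this is true in expectation, with or without a regularizer. An early-stopped model minimizes no such objective, however, and the usual argument does not apply to it.

Forouzesh and Thiran [1] express the same belief with two batches $S_1$ and $S_2$. Starting from a common point, training on $S_i$ produces parameters $w_i$. The sum of their two generalization penalties is
$$\mathcal R=L_{S_1}(w_2)-L_{S_1}(w_1)+L_{S_2}(w_1)-L_{S_2}(w_2).$$
They bound a randomized version of $\mathcal R$ from above in terms of the gradient disparity $\|g_1-g_2\|$, and they stop training when disparity grows. An upper bound does not show that a large disparity does any harm. In that direction they give the linearization $\mathcal R\approx\gamma\|g_1-g_2\|^2$, where $\gamma$ is the learning rate. This leaves a basic question open: *is the penalty really a penalty, and if not, how negative can it be?*

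We answer this question for convex losses. Along gradient flow, the linearization becomes a true lower bound once it is integrated over time. At a fixed time the penalty can be negative, but only when the disparity is smaller than the gradients themselves, and only by an amount that we compute exactly (Theorem 1).

Our main result concerns the generalization gap. Let $\Delta_{\rm tr}$ and $\Delta_{\rm te}$ be the expected decreases of the training and test losses. We prove that
$$\Delta_{\rm tr}\ \ge\ (1-e^{-\pi})\,\Delta_{\rm te},\tag{1}$$
and that the constant cannot be improved. The expected test loss can thus lie below the expected training loss by about $4.5\%$ of the training progress, and never by more. This holds for gradient flow (Theorem 2) and for gradient descent with a small learning rate (Theorem 4). Theorem 3 treats mini-batch training.

## 2 Related Work

Most analyses bound the magnitude of the generalization gap. Hardt et al. [2] and Lei and Ying [3] do so through stability, and reference [4] gives logarithm-free tail bounds under uniform stability. The lower bounds in [5, 6] construct particular distributions on which gradient descent generalizes poorly. Our lower bounds hold for every distribution.

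Less is known about the sign of the gap. For regularized empirical risk minimizers, adding the two optimality inequalities gives $\mathcal R\ge0$. Aminian et al. [7] show that the gap of the Gibbs algorithm is proportional to a symmetrized KL information, and is therefore nonnegative. Koren et al. [8] construct non-smooth convex problems on which one-pass SGD has a negative gap of constant size. Their iterates ascend the training loss, which cannot happen for gradient flow.

Another line of work compares early stopping with explicit regularization [9, 10]. In continuous time, the basic inequality of Paik et al. [10] bounds the suboptimality against a point $u$ by $\|w_0-u\|^2/(2T)$. The tight rate of Drori and Teboulle [11] corresponds to $\|w_0-u\|^2/(4T)$. Reference [12] compares the decrease achieved by projected gradient descent with the best decrease in the ball of the same radius, and shows that the worst ratio does not tend to one as the step size vanishes.

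We borrow several tools. The differential inequality for the distance between two convex flows is standard [13]. Spiraling descent curves are studied in [14, 15], and the length of the radial projection of a gradient trajectory is central to [16]. Our discrete argument uses Wirtinger inequalities of the kind proved in [17]. The replace-one identity, and the use of coordinates seen by few examples, are familiar from [18].

**Summary of the Comparison.** We know of no earlier sharp lower bound on the penalty or on the signed gap of gradient descent. Applied at our comparison point, the rates in [10] and [11] bound the negative gap by $\Delta_{\rm tr}/2$ and $\Delta_{\rm tr}/4$, respectively. The exact value is $\Delta_{\rm tr}/(e^\pi-1)$. As a by-product, we find the exact worst same-radius ratio of unconstrained gradient flow, which is about $0.944$ (Appendix C).

## 3 Generalization Penalty

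Throughout, the loss $\ell(w,z)$ is convex in $w\in\mathbb R^d$ and has a $\beta$-Lipschitz gradient. The average loss over a batch $S$ is $L_S$. We evaluate models with the loss on which they are trained, as in the linearization of [1].

Fix any two batches $S_1,S_2$ and a starting point $w_0$. Let $w_i(t)$ follow the gradient flow $\dot w_i=-\nabla L_{S_i}(w_i)$ from $w_0$, and let $\mathcal R(t)$ be the penalty of the pair $w_1(t),w_2(t)$. For $T>0$, write
$$w_i(T)=w_0-Tg_i,$$
so that $g_i$ is the time-averaged gradient on $S_i$ and $T$ plays the role of the learning rate. Define
$$\mathcal D=\|g_1-g_2\|,\qquad \mathcal G=\sqrt{\tfrac12\big(\|g_1\|^2+\|g_2\|^2\big)}.$$
As $T\to0$, $\mathcal D$ tends to the gradient disparity of [1]. The progress that the two runs make on each other's batch is
$$\mathcal P=L_{S_1}(w_0)-L_{S_1}(w_2(T))+L_{S_2}(w_0)-L_{S_2}(w_1(T)).$$

**Theorem 1.** *For any two batches and any $T>0$:*

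*(a) $\int_0^T\mathcal R(t)\,dt\ge\frac12T^2\mathcal D^2$, with equality for linear losses.*

*(b) $\mathcal R(T)\ge2T\,\mathcal D\,(\mathcal D-\mathcal G)$.*

*(c) If $\mathcal R(T)<0$, then $\kappa=\mathcal D/\mathcal G$ lies in $(0,1)$ and*
$$-\mathcal R(T)\le\Phi(\kappa)\,\mathcal P,\qquad \Phi(\kappa)=\kappa\exp\left(-\frac{\arccos^2(\kappa/2)}{\ln(1/\kappa)}\right).$$
*For every $\kappa\in(0,1)$, there is a sequence of pairs of smooth convex losses on $\mathbb R^2$ with $\|g_1\|=\|g_2\|$, $\mathcal D/\mathcal G\to\kappa$ and $-\mathcal R(T)/\mathcal P\to\Phi(\kappa)$.*

If the angle between $g_1$ and $g_2$ is at least $60^\circ$, then $\mathcal D\ge\mathcal G$ and the penalty is nonnegative. By (c), no smaller threshold works. Numerically, the maximum of $\Phi$ is $\Phi^*\approx0.0562$, attained near $\kappa=0.29$.

Part (a) says that a negative penalty must be preceded by a positive one of at least the same total size. Up to scale, this is the only restriction on the shape of the curve. In particular, the penalty can change sign arbitrarily often.

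**Proposition 1.** *A continuous function $\psi$ on $[0,T]$ is a uniform limit of positive multiples of penalty curves if and only if $\psi(0)=0$ and $\int_0^t\psi\ge0$ for all $t\le T$.*

## 4 Generalization Gap

Now let $S$ consist of $m$ i.i.d. examples, and let $L(w)=\mathbb E\,\ell(w,z)$ be the test loss. We assume that $\ell(w_0,z)$ and $\|\nabla\ell(w_0,z)\|^2$ are integrable. For a model $w$ trained on $S$ from the fixed point $w_0$, define
$$\Delta_{\rm tr}=L(w_0)-\mathbb EL_S(w),\qquad\Delta_{\rm te}=L(w_0)-\mathbb EL(w).$$
The expected generalization gap is $\mathrm{gap}=\Delta_{\rm tr}-\Delta_{\rm te}$. It equals half the expected penalty between two independent training sets.

**Theorem 2.** *Let $w(t)$ be the gradient flow of $L_S$, and let $T>0$.*

*(a) Inequality (1) holds at time $T$. Equivalently,*
$$\mathrm{gap}(T)\ge-\frac{\Delta_{\rm tr}}{e^\pi-1}.$$
*For every $m\ge1$, the constant is the best possible.*

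*(b) With $V=\mathbb E\|w(T)-\mathbb Ew(T)\|^2$ and $M=\|\mathbb Ew(T)-w_0\|^2$,*
$$\mathrm{gap}(T)\ge\sqrt V\big(\sqrt V-\sqrt M\big)/T.$$

*(c) If $w'$ is the flow obtained by resampling one example of $S$, then*
$$\int_0^T\mathrm{gap}(t)\,dt\ge\frac m4\,\mathbb E\|w(T)-w'(T)\|^2.$$

The constant has a geometric origin. Consider the runs on all possible training sets as a single gradient flow in a space of random vectors. Seen from the average final model $\mathbb Ew(T)$, the starting point is deterministic and the endpoint has mean zero. The flow has therefore turned through a right angle. Lemma 1 below shows that turning through an angle $\theta$ around a better point multiplies the excess loss by at most $e^{-2\theta}$. A logarithmic spiral attains equality.

Part (b) shows that the gap is positive as soon as the sample-dependent part of the update exceeds its mean. Part (c) is a converse to stability bounds such as [3]: on every convex problem, a small cumulative gap forces the *parameters* to be stable.

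Negative gaps do not require unusual losses. The next result also explains why (1) compares decreases of the losses rather than their values.

**Proposition 2.** *For every $m\ge2$, the ratio $\mathbb EL(w(T))/\mathbb EL_S(w(T))$ can be arbitrarily small for gradient flow on noiseless least-squares regression in $\mathbb R^2$.*

## 5 Finite Learning Rates

Consider $N$ steps of mini-batch gradient descent,
$$w^{(t+1)}=w^{(t)}-\gamma\nabla L_{B_t}(w^{(t)}),\qquad w^{(0)}=w_0,$$
where the batches $B_t$ have a fixed size and are drawn uniformly from $S$, independently across steps. Let
$$\mathcal D_t=\|\nabla L_{B_t}(w^{(t)})-\nabla L_{B_t'}(w^{(t)})\|$$
be the gradient disparity between $B_t$ and a second, independently drawn training batch $B'_t$. The decreases $\Delta_{\rm tr}$ and $\Delta_{\rm te}$ now refer to $w^{(N)}$. Set
$$q_N=\left(\frac{1-\sin\frac{\pi}{2N}}{1+\sin\frac{\pi}{2N}}\right)^N.$$

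**Theorem 3.** *We have $q_N<e^{-\pi}$ for every $N\ge1$. If $\gamma\beta\le2$, then*
$$\Delta_{\rm tr}\ge\Big(1-\frac{\gamma\beta}2\Big)(1-q_N)\,\Delta_{\rm te}-\frac\gamma2\sum_{t=0}^{N-1}\Big(\frac1{t+1}+\frac{\gamma\beta}2\Big)\mathbb E\mathcal D_t^2 .$$

For full batches the last term vanishes. Some restriction on the learning rate is still needed for (1). Take $m=1$, $z$ uniform on $\{1,2\}$, $w=(h,x_1,x_2)$ and $\ell(w,z)=\frac12(h+x_z-1)^2$. One step from the origin with $\gamma=1=2/\beta$ gives $\Delta_{\rm tr}=0$ and $\Delta_{\rm te}=1/4$.

Below a universal threshold, however, discretization costs nothing.

**Theorem 4.** *There is a universal constant $\eta_0>0$ such that full-batch gradient descent with $\gamma\beta\le\eta_0$ satisfies (1) for every $N$. For each such $\gamma,\beta$ and each $m\ge1$, no larger constant is valid for all problems and all $N$.*

## 6 Discussion and Final Remarks

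For convex losses, the belief that training favors its own data is correct on time average. At a fixed time it can fail, by exactly the margin in (1). Theorems 1(b) and 2(b) also give a converse to the bound in [1]: enough disparity between two runs forces a positive penalty and a positive gap. They do not assert that the test loss has started to rise.

**Scope.** Our results need convexity, so they cover linear models and last-layer training but not the end-to-end training of deep networks. Theorem 1 is deterministic and applies at any common stopping time. Theorems 2–4 concern expectations at a horizon fixed in advance.

**Open constants.** We have not computed the largest admissible $\eta_0$, and we do not claim that the disparity term in Theorem 3 is optimal.

## A Organization of the Appendix

Appendix B contains the geometric inequalities and the spiral that makes them sharp. Appendices C to F prove Theorems 1 to 4, in that order. Appendix G proves the two propositions.

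## B Additional Lemmas

**Lemma 1.** *Let $F$ be a convex function with Lipschitz gradient on a real Hilbert space. Let $W_t$ be its gradient flow and let $U$ be any point. Put*
$$v_t=W_t-U,\qquad r_t=\|v_t\|,\qquad a_t=F(W_t)-F(U).$$

*(i) For every $T>0$, we have $Ta_T\le r_T(r_0-r_T)$.*

*(ii) If $a_T>0$, then $0<r_T<r_0$. With $\rho=\ln(r_0/r_T)$ and $\theta$ the angle between $v_0$ and $v_T$,*
$$a_T\le e^{-\rho-\theta^2/\rho}\,a_0\le e^{-2\theta}a_0 .$$

*Proof.* Convexity and the chain rule give
$$a_t\le-\langle\dot v_t,v_t\rangle,\qquad\dot a_t=-\|\dot v_t\|^2.\tag{2}$$

(i) The function $r$ has one-sided derivatives, and multiplying either of them by $r_t$ gives $\langle\dot v_t,v_t\rangle$. Let $s=(r_T-r_0)/T$, so that $r_t-st$ takes the same value at $0$ and at $T$.

If $s\ge0$, choose $t\in[0,T)$ minimizing $r_t-st$. The right derivative of $r$ at $t$ is at least $s$, and $r_T-r_t\ge s(T-t)\ge0$.

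If $s<0$, choose $t\in(0,T]$ maximizing $r_t-st$. The left derivative of $r$ at $t$ is at least $s$, and $r_T-r_t\le s(T-t)\le0$.

In both cases (2) gives $a_t\le-sr_t$. If $t=T$, this is the claim. Otherwise,
$$a_t-a_T=\int_t^T\|\dot v\|^2\ge\frac{(r_T-r_t)^2}{T-t}\ge s(r_T-r_t),$$
and again $a_T\le-sr_T$.

(ii) Since $a_t\ge a_T>0$, (2) shows that $r_t>0$ and $\dot r_t<0$ on $[0,T]$. Put $e_t=v_t/r_t$ and $\rho_t=\ln(r_0/r_t)$. Then (2) reads
$$a_t\le r_t^2\dot\rho_t,\qquad-\dot a_t=r_t^2\big(\dot\rho_t^2+\|\dot e_t\|^2\big).$$
Divide, integrate and apply the Cauchy–Schwarz inequality:
$$\ln\frac{a_0}{a_T}\ge\int_0^T\Big(\dot\rho_t+\frac{\|\dot e_t\|^2}{\dot\rho_t}\Big)dt\ge\rho+\frac1\rho\Big(\int_0^T\|\dot e_t\|\,dt\Big)^2.$$
The last integral is the length of a path from $e_0$ to $e_T$ on the unit sphere, so it is at least $\theta$. Finally, $\rho+\theta^2/\rho\ge2\theta$. ∎

**Lemma 2.** *Let $k>0$ and $0<\Theta\le\pi/2$. There are $T>0$ and convex functions $\varphi_\epsilon$ on $\mathbb R^2$, each Lipschitz and with Lipschitz gradient, such that as $\epsilon\to0$:*

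- *$\varphi_\epsilon$ converges uniformly to a Lipschitz function $\varphi$ with $\varphi(0,0)=0$ and $\varphi(1,0)=1$;*
- *the gradient flow of $\varphi_\epsilon$ from $(1,0)$ converges at time $T$ to $v^\star=e^{-\Theta/k}(\cos\Theta,\sin\Theta)$, and $\varphi(v^\star)=e^{-\Theta(k+1/k)}$.*

*Proof.* Define
$$p_s=e^{-ks}\big[(\cos s,\sin s)-k(-\sin s,\cos s)\big],\qquad\varphi(v)=\max\Big\{0,\max_{0\le s\le\Theta}\langle p_s,v\rangle\Big\}.$$
The function $\varphi$ is convex and Lipschitz. Let $v$ have polar coordinates $(r,\theta)$ with $\theta\in[0,\Theta]$, and put $\delta=\theta-s$. Then
$$\langle p_s,v\rangle=re^{-k\theta}\cdot e^{k\delta}(\cos\delta-k\sin\delta).$$
The second factor has derivative $-(1+k^2)e^{k\delta}\sin\delta$, so its maximum on $[-\pi,\pi]$ is $1$, at $\delta=0$. Hence $\varphi(v)=re^{-k\theta}$, and $p_\theta$ is a subgradient at $v$.

The curve $\dot v=-p_\theta$ starting at $(1,0)$ satisfies $\dot r=-e^{-k\theta}$ and $r\dot\theta=ke^{-k\theta}$. It follows the spiral $r=e^{-\theta/k}$ and reaches $v^\star$ at a finite time $T$.

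Let $\varphi_\epsilon$ be a Gaussian smoothing of $\varphi$ with $|\varphi_\epsilon-\varphi|\le\epsilon$, and let $v^\epsilon$ be its flow. The two subgradient inequalities give
$$\frac d{dt}\frac12\|v^\epsilon-v\|^2\le\varphi_\epsilon(v)-\varphi_\epsilon(v^\epsilon)+\varphi(v^\epsilon)-\varphi(v)\le2\epsilon.$$
Therefore $v^\epsilon(T)\to v^\star$. ∎

## C Proof of Theorem 1

(a) By convexity,
$$\frac d{dt}\frac12\|w_1-w_2\|^2=\langle\nabla L_{S_1}(w_1),w_2-w_1\rangle+\langle\nabla L_{S_2}(w_2),w_1-w_2\rangle\le\mathcal R(t),$$
with equality for linear losses. Integrate from $0$ to $T$.

(b) The pair $W_t=(w_1(t),w_2(t))$ is the gradient flow of $F(x,y)=L_{S_1}(x)+L_{S_2}(y)$. Apply Lemma 1 with the swapped endpoint $U=(w_2(T),w_1(T))$. Then
$$a_T=-\mathcal R(T),\qquad a_0=\mathcal P,\qquad r_0=\sqrt2\,T\mathcal G,\qquad r_T=\sqrt2\,T\mathcal D,$$
and Lemma 1(i) gives the claim.

(c) Here $a_T>0$, so $\kappa=r_T/r_0\in(0,1)$. Since $\|v_T-v_0\|=\|W_T-W_0\|=r_0$, the law of cosines gives $\cos\theta=\kappa/2$. Lemma 1(ii) then yields $a_T\le\Phi(\kappa)a_0$.

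For sharpness, apply Lemma 2 with $\Theta=\arccos(\kappa/2)$ and $k=\Theta/\ln(1/\kappa)$. Then $\|v^\star\|=\kappa$ and $\varphi(v^\star)=\Phi(\kappa)$. Both $v^\star$ and the origin are at distance $1$ from $w_0=(1,0)$, so the reflection $J$ that exchanges them fixes $w_0$.

Take $L_{S_1}=\varphi_\epsilon$ and $L_{S_2}=\varphi_\epsilon\circ J$. Then $w_2(t)=Jw_1(t)$, so $\|g_1\|=\|g_2\|$. As $\epsilon\to0$, we have $w_1(T)\to v^\star$ and $w_2(T)\to0$. Hence $\mathcal D/\mathcal G\to\kappa$, $\mathcal P\to2$ and $\mathcal R(T)\to-2\Phi(\kappa)$. ∎

**The same-radius ratio.** In Lemma 1, suppose only that $\|U-W_0\|\le\|W_T-W_0\|$. If $a_T>0$, then $\cos\theta\le r_T/(2r_0)$, so $a_T\le\Phi^*a_0$. Gradient flow therefore achieves at least a fraction $1-\Phi^*$ of the best decrease in the ball of radius $\|W_T-W_0\|$ around $W_0$. The example above shows that this fraction is optimal.

## D Proof of Theorem 2

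Let $H$ be the Hilbert space of square-integrable random vectors in $\mathbb R^d$, and define $F(W)=\mathbb EL_S(W)$ on $H$. This function is convex, with the $\beta$-Lipschitz gradient $\nabla F(W)=\nabla L_S(W)$. Its gradient flow from $w_0$ is $W_t=w(t)$.

Apply Lemma 1 with the deterministic vector $U=\mathbb Ew(T)$. Jensen's inequality gives $F(U)=L(U)\le\mathbb EL(w(T))$. Therefore
$$a_0\ge\Delta_{\rm te},\qquad a_0-a_T=\Delta_{\rm tr},\qquad\mathrm{gap}(T)\ge-a_T.\tag{3}$$

(a) If $a_T\le0$, then $\Delta_{\rm tr}\ge\max\{0,\Delta_{\rm te}\}$ and (1) holds. Suppose that $a_T>0$. The vector $v_0$ is deterministic and $v_T$ has mean zero, so they are orthogonal in $H$. Lemma 1(ii) gives $a_T\le e^{-\pi}a_0$, and (1) follows from (3).

For sharpness, apply Lemma 2 with $k=1$ and $\Theta=\pi/2$, so that $v^\star=(0,e^{-\pi/2})$ and $\varphi(v^\star)=e^{-\pi}$. Let $z$ be uniform on $\{1,\dots,K\}$, and set
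$$w=(h,x_1,\dots,x_K),\qquad w_0=(1,0,\dots,0),\qquad\ell(w,z)=\varphi_\epsilon(h,\sqrt m\,x_z).$$
With probability at least $1-m^2/K$, the examples in $S$ are distinct. On this event, the coordinates $x_z$ with $z\notin S$ stay at zero, and those with $z\in S$ share a common value $y/\sqrt m$. The pair $(h,y)$ follows the gradient flow of $\varphi_\epsilon$, and
$$L_S=\varphi_\epsilon(h,y),\qquad L=\Big(1-\frac mK\Big)\varphi_\epsilon(h,0)+\frac mK\varphi_\epsilon(h,y).$$
Off this event, both losses at time $T$ are bounded independently of $K$, because the Lipschitz constant of $\ell$ does not depend on $K$. Letting $K\to\infty$ and then $\epsilon\to0$ gives $\Delta_{\rm tr}\to1-e^{-\pi}$ and $\Delta_{\rm te}\to1$.

(b) We have $r_0^2=M$ and $r_T^2=V$. Combine Lemma 1(i) with (3).

(c) Let $S'$ be obtained from $S$ by replacing an example $z$ with an independent copy $z'$. The penalty between $S$ and $S'$ is
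$$\tfrac1m\big[\ell(w',z)-\ell(w,z)+\ell(w,z')-\ell(w',z')\big].$$
By exchangeability, its expectation at time $t$ is $2\,\mathrm{gap}(t)/m$. Take expectations in Theorem 1(a). ∎

## E Proof of Theorem 3

Put $\phi=\pi/(2N)$ and $q=(1-\sin\phi)/(1+\sin\phi)$, so that $q_N=q^N$. We have $q_1=0$. For $N\ge2$,
$$\ln\frac1q=2\int_0^\phi\frac{du}{\cos u}>2\phi,$$
which gives $q_N<e^{-\pi}$.

Multiply the loss by $\gamma$. The learning rate becomes $1$ and the smoothness constant becomes $\eta=\gamma\beta$. We use the space $H$ and the function $F$ of Appendix D, with the randomness of the batches included. In this appendix and the next, norms and inner products are those of $H$. Let
$$U=\mathbb Ew^{(N)},\quad v_t=w^{(t)}-U,\quad a_t=F(w^{(t)})-F(U),\quad G_t=\nabla L_S(w^{(t)}).$$
As before, $a_0\ge\Delta_{\rm te}$ and $a_0-a_N=\Delta_{\rm tr}$. The update is $v_{t+1}=v_t-G_t-\xi_t$, where $\xi_t$ has mean zero given $S$ and the past, and $\|\xi_t\|^2=\frac12\mathbb E\mathcal D_t^2$.

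We claim that
$$(1-q_N)\,a_0\le\sum_{t<N}\|G_t\|^2+\sum_{t<N}\frac{\|\xi_t\|^2}{t+1}.\tag{4}$$
Smoothness gives
$$\Delta_{\rm tr}\ge\Big(1-\frac\eta2\Big)\sum_{t<N}\|G_t\|^2-\frac\eta2\sum_{t<N}\|\xi_t\|^2.$$
Together with (4), this proves the theorem once the scaling is undone.

For $N=1$, (4) follows from $a_0\le\langle G_0,v_0\rangle=\|\mathbb EG_0\|^2\le\|G_0\|^2$. Assume from now on that $N\ge2$.

Let $b_t=a_0-\sum_{s<t}\|G_s\|^2$. Convexity gives $a_{t+1}\ge a_t-\|G_t\|^2$, so $b_t\le a_t\le\langle G_t,v_t\rangle$. Consequently,
$$b_{t+1}\le qb_t+(1-q)\langle G_t,v_t\rangle-\|G_t\|^2=qb_t+Q\big(\sqrt q\,v_t,\ v_t-G_t\big),\tag{5}$$
where we used $(1+q)/\sqrt q=2/\cos\phi$ and defined the symmetric expression
$$Q(X,Y)=\frac2{\cos\phi}\langle X,Y\rangle-\|X\|^2-\|Y\|^2 .$$

Let $c_0=0$ and $c_j=\tan\phi\,\cot(j\phi)$ for $1\le j\le N$. Then $c_1=1$, $c_N=0$, and $0\le c_j\le1/j$ for $j\geq1$ by convexity of the tangent. For $1\le j<N$,
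$$1+c_j=\frac{\sin((j+1)\phi)}{\cos\phi\,\sin(j\phi)},\qquad1-c_{j+1}=\frac{\sin(j\phi)}{\cos\phi\,\sin((j+1)\phi)}.$$
These two numbers are positive and have product $1/\cos^2\phi$, so
$$Q(X,Y)\le c_j\|X\|^2-c_{j+1}\|Y\|^2.\tag{6}$$
Inequality (6) also holds for $j=0$ when $X=0$.

Split $v_t=\bar v_t+x_t$ with $\bar v_t=\mathbb Ev_t$, and note that $x_0=0$ and $\bar v_N=0$. Similarly, $v_t-G_t=\bar v_{t+1}+x_t^+$, where $x_t^+$ has mean zero and $\|x_{t+1}\|^2=\|x_t^+\|^2+\|\xi_t\|^2$. By orthogonality, the last term of (5) is the sum of the following two terms, which we bound by (6):
$$Q(\sqrt q\,x_t,x_t^+)\le qc_t\|x_t\|^2-c_{t+1}\|x_t^+\|^2,$$
$$Q(\bar v_{t+1},\sqrt q\,\bar v_t)\le c_{N-t-1}\|\bar v_{t+1}\|^2-qc_{N-t}\|\bar v_t\|^2.$$
Hence $\Psi_t=b_t+c_t\|x_t\|^2-c_{N-t}\|\bar v_t\|^2$ satisfies
$$\Psi_{t+1}\le q\Psi_t+\frac{\|\xi_t\|^2}{t+1}.$$
Since $\Psi_0=a_0$ and $\Psi_N=b_N$, iterating proves (4). ∎

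## F Proof of Theorem 4

Keep the notation of Appendix E, now with $\xi_t=0$ and $\eta\le1$. Since $\Delta_{\rm tr}\ge0$, we may assume that $\Delta_{\rm te}>0$. The inequality $q_N<e^{-\pi}$ is strict, so Theorem 3 proves (1) on any fixed finite range of $N$ once $\eta$ is small enough. It therefore suffices to show that $a_N\le q_Na_0$ for all $N\ge N_0$ and $\eta\le\eta_1$, where $N_0$ and $\eta_1$ are universal.

The idea is that a nearly extremal trajectory must have a varying gradient, and smoothness turns this variation into a gain that exceeds the discretization error. Below, $c$ and $C$ denote positive universal constants. Since $\sqrt q=\exp(-\phi+O(\phi^3))$, we have $c/N\le1-q\le C/N$. The weights $\mu_t=q^{N-1-t}$, for $0\le t<N$, lie in $[c,1]$.

**Step 1: a sharper recursion.** A convex function with $\eta$-Lipschitz gradient satisfies [19, Theorem 2.1.5]
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2\eta}\|\nabla F(y)-\nabla F(x)\|^2.$$
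This holds on $H$ by taking expectations. With $d_t=G_t-G_{t+1}$, it gives
$$a_t\le\langle G_t,v_t\rangle-\tfrac1{2\eta}\|G_t-\nabla F(U)\|^2,$$
$$a_{t+1}\le a_t-\|G_t\|^2+\langle G_t,d_t\rangle-\tfrac1{2\eta}\|d_t\|^2.$$
Combine these as in (5), multiply by $\mu_t$ and sum. We obtain
$$a_N-q_Na_0\le-\mathcal W-\frac c\eta\,\mathcal V+\mathcal E,\tag{7}$$
where
$$\mathcal W=-\sum_{t<N}\mu_tQ(\sqrt q\,v_t,v_{t+1}),\qquad\mathcal V=\frac1N\sum_{t<N}\|G_t-\nabla F(U)\|^2,$$
$$\mathcal E=\sum_{t<N}\mu_t\Big(\langle G_t,d_t\rangle-\frac{\|d_t\|^2}{2\eta}\Big).$$

**Step 2: $\mathcal W$ controls the distance to a spiral.** By orthogonality, $\mathcal W=\mathcal W_x+\mathcal W_{\bar v}$, where the two terms are the contributions of $x$ and $\bar v$. With $y_t=q^{(N-t)/2}x_t$, we have $\mathcal W_x=-\sum_{t<N}Q(y_t,y_{t+1})$.

Extend $y$ by $y_{2N-t}=y_t$. Since $y_0=y_{2N}=0$, it has a discrete sine expansion
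$$y_t=\sum_{j\text{ odd},\ 1\le j<2N}Y_j\sin(j\phi t),$$
whose coefficients $Y_j\in H$ have mean zero. Orthogonality of the sines gives
$$\mathcal W_x=N\sum_j\Big(1-\frac{\cos j\phi}{\cos\phi}\Big)\|Y_j\|^2,\qquad\sum_{t<N}\|y_{t+1}-y_t\|^2=N\sum_j(1-\cos j\phi)\|Y_j\|^2.$$
The first coefficient vanishes for $j=1$. For $j\ge3$ it is at least half the second, because $1-\cos j\phi\ge1-\cos3\phi\ge2(1-\cos\phi)$. Thus $\zeta_t=y_t-Y_1\sin(\phi t)$ satisfies
$$\sum_{t<N}\|\zeta_{t+1}-\zeta_t\|^2\le2\mathcal W_x.$$
As $\zeta_0=0$, we also have $\sum_{t\le N}\|\zeta_t\|^2\le2N^2\mathcal W_x$. The factor $q^{(t-N)/2}$ is bounded by $C$ and has increments at most $C/N$. Hence the squared increments of $q^{(t-N)/2}\zeta_t$ sum to at most $C\mathcal W_x$.

The same argument applies to $\bar v$, which vanishes at $N$, using the functions $\sin(j\phi(N-t))$. We conclude that there are a deterministic vector $A$ and a mean-zero vector $B$ such that
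$$v_t^*=q^{t/2}\big(A\cos\phi t+B\sin\phi t\big),\qquad G_t^*=v_t^*-v_{t+1}^*$$
satisfy
$$\sum_{t<N}\|G_t-G_t^*\|^2\le C\,\mathcal W.\tag{8}$$
In particular, $\mathcal W\ge0$.

**Step 3: the gradient varies along the spiral.** Let $\sigma^2=(\|A\|^2+\|B\|^2)/N^2$. The formula for $v^*$ gives $\|G_t^*\|\le C\sigma$ and $\|G_{t+1}^*-G_t^*\|\le C\sigma/N$.

Up to an error $O(1/N)$, the coefficients of $A$ and $B$ in $-G_t^*/\phi$ are the derivatives of $e^{-u}\cos u$ and $e^{-u}\sin u$ at $u=\phi t$. Neither derivative is constant on $[0,\pi/2]$, and $A\perp B$. For large $N$, the empirical variance of $G_0^*,\dots,G_{N-1}^*$ is therefore at least $c\sigma^2$. With (8), this gives
$$c\sigma^2\le\frac1N\sum_{t<N}\|G_t^*-\nabla F(U)\|^2\le2\mathcal V+\frac{C\mathcal W}N.\tag{9}$$

**Step 4: the discretization error.** By (8), $\max_{t<N}\|G_t\|\le C(\sigma+\sqrt{\mathcal W})$. The term $t=N-1$ of $\mathcal E$ is at most $\frac\eta2\|G_{N-1}\|^2$. For the other terms we use
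$$\langle G_t,d_t\rangle-\frac{\|d_t\|^2}{2\eta}\le\langle G_t^*,d_t\rangle+\frac\eta2\|G_t-G_t^*\|^2.$$
The sequence $\mu_tG_t^*$ has supremum norm and total variation at most $C\sigma$. Summation by parts gives
$$\sum_{t\le N-2}\mu_t\langle G_t^*,G_t-G_{t+1}\rangle\le C\sigma\max_{t<N}\|G_t\|.$$
Altogether,
$$\mathcal E\le C\eta\mathcal W+C\sigma^2+C\sigma\sqrt{\mathcal W}\le\big(\tfrac12+C\eta\big)\mathcal W+C\sigma^2.$$
Inserting this bound and (9) into (7), we get
$$a_N-q_Na_0\le\Big(-\frac12+C\eta+\frac CN\Big)\mathcal W+\Big(C-\frac c\eta\Big)\mathcal V.$$
The right side is nonpositive for large $N$ and small $\eta$. This proves (1).

**Sharpness.** Fix $\gamma$ and $\beta$, and take a nearly extremal problem from Appendix D, with horizon $T$. Multiply its loss by $T/(\gamma N)$, which makes it $\beta$-smooth for large $N$. Gradient descent on the scaled loss is the Euler scheme with step $T/N$ for the original flow. It converges to that flow on each of the finitely many training sets, and the scaling leaves $\Delta_{\rm tr}/\Delta_{\rm te}$ unchanged. ∎

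## G Proofs of the Propositions

*Proof of Proposition 1.* Necessity follows from $\mathcal R(0)=0$ and Theorem 1(a).

For sufficiency, extend $t\mapsto\int_0^t\psi$ by zero to negative $t$. This is a nonnegative $C^1$ function. Convolve it with a mollifier supported in $[\delta,2\delta]$ and add $\delta t^2$. The result $y$ is smooth, positive on $(0,T]$ and equal to $\delta t^2$ near $0$. Moreover, $y'\to\psi$ uniformly as $\delta\to0$, so it suffices to approximate $y'$.

The function $A=\sqrt{y/2}$ is smooth on $[0,T]$. Choose a smooth compactly supported $\alpha$ with $\alpha(e^{-t})=A'(t)$ on $[0,T]$, and set
$$L_{S_1}(h,x)=\frac{h^2}2+\frac{\epsilon(1+\|\alpha\|_\infty)}2x^2-\epsilon\,\alpha(h)\sin x,\qquad L_{S_2}(h,x)=L_{S_1}(h,-x).$$
For small $\epsilon$, the Hessians are bounded, their diagonal entries are at least $1/2$ and $\epsilon$, and their off-diagonal entries are $O(\epsilon)$. Both losses are therefore smooth and convex.

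From $(1,0)$, the first flow satisfies $h=e^{-t}+O(\epsilon^2)$ and $x=\epsilon A(t)+O(\epsilon^2)$. The second flow is its mirror image. Hence, uniformly on $[0,T]$,
$$\epsilon^{-2}\mathcal R(t)=4\epsilon^{-1}\alpha(h)\sin x\ \longrightarrow\ 4A'(t)A(t)=y'(t).\qquad∎$$

*Proof of Proposition 2.* Fix $m\ge2$ and let $\epsilon\to0$, with $T=\epsilon^{-2}$ and $p=e^{-T}$. The input is $(1,0)$ with probability $1-p$, and the rare point $(\epsilon,\epsilon)$ with probability $p$. The label is the first coordinate of the input, the loss is half the squared error, and $w_0=0$.

Let $\hat\Sigma$ be the empirical second-moment matrix of the inputs. The parameter error at time $T$ is $\delta=-e^{-T\hat\Sigma}(1,0)^\top$. It has norm at most $1$, so the test loss is at most $\delta_1^2+p$.

If $S$ contains no rare point, then $\|\delta\|=p$. The probability that $S$ contains at least two is $O(p^2)$. These two cases contribute $O(p^2)$ to the expected test loss.

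With probability $(1+o(1))mp$, the set $S$ contains exactly one rare point, and
$$m\hat\Sigma=\begin{pmatrix}m-1+\epsilon^2&\epsilon^2\\\epsilon^2&\epsilon^2\end{pmatrix}.$$
The larger eigenvalue of $\hat\Sigma$ is at least $1/2$. The smaller is $\lambda\sim\epsilon^2/m$, and its unit eigenvector $\nu$ has $|\nu_1|\sim\epsilon^2/(m-1)$. The training loss is thus at least $\frac12\lambda\nu_1^2e^{-2\lambda T}=\Omega(\epsilon^6)$. On the other hand, $|\delta_1|\le\nu_1^2+e^{-T/2}$, so the test loss is $O(\epsilon^8)$.

It follows that $\mathbb EL_S(w(T))=\Omega(p\epsilon^6)$ and $\mathbb EL(w(T))=O(p\epsilon^8)$. Their ratio tends to zero. ∎
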